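# The Price of Unanimity in Learning Individual Fairness Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair metrics are learned from the pooled labels of annotators who need not share a metric. A minimal requirement is *unanimity*: a judgment shared by all annotators should hold in the learned metric, up to an error $\varepsilon$. We determine how many labels this takes in the pairwise model behind the EXPLORE method of Mukherjee et al. (2020). For random pairs in high dimension $d$ the answer is $d^{\Theta(\log(1/\varepsilon))}$, although polynomially many labels suffice for identical annotators. In fixed dimension it is $\Theta(\varepsilon^{-2}\log^{(d+2)/2}(1/\varepsilon))$. For pairs chosen by the learner it is $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$, with polynomial dependence on $d$. One closed-form estimator attains all three rates. We also show that EXPLORE can lose the entire sensitive subspace when annotators differ only in strictness.

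## 1 Introduction

Individual fairness asks a model to be Lipschitz in a metric that records who is comparable to whom (Dwork et al., 2012). Mukherjee, Yurochkin, Banerjee and Sun (2020) gave two methods for learning this metric. FACE projects out the leading principal components of differences between comparable samples. EXPLORE fits a Mahalanobis metric to comparable and incomparable pairs by maximum likelihood. The stated purpose of both is to capture the judgments on which people agree, even in areas where they disagree about much else. The guarantee for EXPLORE, however, assumes that a single metric generates all the labels.

We ask whether that purpose can be achieved. *If each annotator follows the EXPLORE model with a metric of their own, how many pooled labels does it take to find a metric that respects their unanimous judgments?*

This looks like a weak goal, because the learner may settle every disagreement as it likes. Any weighted average of the annotators' metrics is an acceptable answer. We show that this freedom does not improve the rates. Finding some acceptable metric is as hard as estimating the exact average, and with random pairs no learner can do either with $\mathrm{poly}(d,1/\varepsilon)$ labels. The obstruction already arises for a single question of the form "is this person closer to that one or to a third?".

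Section 2 describes the problem and our estimator, and examines FACE and EXPLORE under disagreement. Section 3 gives the upper and lower bounds. All proofs are in the Appendix.

## 2 Learning fair metrics from a panel

We represent a pair of individuals by the difference $x=\varphi_1-\varphi_2\in\mathbb R^d$ of their embeddings. An annotator is a matrix $S$, and assigns this pair the squared distance $x^\top Sx$. Like Mukherjee et al., we take both to be bounded:
$$\|x\|\le1,\qquad S\in\mathcal S=\{S:0\preceq S\preceq I\}.$$
In the EXPLORE model the annotator calls the pair comparable ($y=1$) with probability $2\sigma(-x^\top Sx)$, where $\sigma$ is the logistic function.

A *panel* is a probability distribution $\mu$ on $\mathcal S$. EXPLORE's data carry no annotator identities, so we let each label come from an independent, unobserved draw from $\mu$:
$$\mathbb P(y=0\mid x)=p_\mu(x)=\int F(x^\top Sx)\,d\mu(S),\qquad F(z)=1-2\sigma(-z)=\tanh(z/2).$$
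We write $\bar S=\int S\,d\mu$ for the average metric. The letters $c,C,\varepsilon_0$ denote positive absolute constants whose values may change between occurrences.

### 2.1 Unanimity

Call a symmetric matrix $\Sigma$ **$\varepsilon$-unanimous** for $\mu$ if, for every symmetric $H$ of trace norm at most one,
$$\langle H,\Sigma\rangle\le\max_{S\in\operatorname{supp}\mu}\langle H,S\rangle+\varepsilon .$$
The choice $H=\pm xx^\top$ preserves agreed bounds on the distance of a pair. The choice $H=(xx^\top-x'x'^\top)/2$ preserves agreement on which of two pairs is closer. The choice $H=\pm\mathbb E[xx^\top]$ preserves agreement on whether a perturbation of the data fits within a transport budget, which is how the training method SenSR uses the metric (Yurochkin et al., 2020).

By the separation theorem, $\Sigma$ is $\varepsilon$-unanimous exactly when it lies within $\varepsilon$ of the convex hull of $\operatorname{supp}\mu$ in operator norm.

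We study the least number of labels with which some learner is $\varepsilon$-unanimous with probability at least $2/3$ for every panel. We denote it by

- $N_{\rm rand}(d,\varepsilon)$ when the $x_i$ are independent and uniform on the unit ball;
- $N_{\rm chosen}(d,\varepsilon)$ when the learner picks each $x_i$ in the unit ball, possibly using earlier labels.

### 2.2 PACT: Polynomially Adjusted Comparison Tally

Since $F$ is nearly linear at zero, labels on very short pairs depend on the panel almost only through $\bar S$. But such pairs are rare, and they are almost never called incomparable. PACT therefore extrapolates to short pairs from longer ones.

Write $x=\sqrt R\,\theta$ with $R=\|x\|^2$. Suppose that $\theta$ is uniform on the sphere and independent of $R$, and that the law $\nu$ of $R$ on $(0,1]$ has more than $k$ support points.

> **Algorithm 1 (PACT).** Input: $\{(x_i,y_i)\}_{i=1}^n$, the law $\nu$, and a degree $k\ge1$.
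>
> 1. Among polynomials of degree at most $k$ with $P(0)=1$, find the minimizer $P$ of $\mathbb E_\nu[R\,P(R^2)^2]$. Call the minimum $\lambda_k(\nu)$.
> 2. With $\Psi(\theta)=\frac d2\big((d+2)\theta\theta^\top-I\big)$, compute
> $$\widetilde\Sigma=\frac{2}{n\lambda_k(\nu)}\sum_{i=1}^n(1-y_i)\,P(R_i^2)\,\Psi(\theta_i).$$
> 3. Clip the eigenvalues of $\widetilde\Sigma$ to $[0,1]$ and return the result $\widehat\Sigma$.

Step 1 is a linear system of size $k$ and does not involve the data.

### 2.3 FACE vs EXPLORE under disagreement

Mukherjee et al. suggest EXPLORE over FACE for applications with less consensus. For recovering an agreed sensitive subspace from uniformly random pairs, our model gives the opposite ranking.

**Proposition 2.1.** *Let $x$ be uniform on the unit ball.*

1. *Let $\Pi\ne0,I$ be an orthogonal projector, and let $S=s\Pi$ for a non-constant random $s\in[0,1]$. The population log-likelihood of EXPLORE has a unique maximizer on the positive semidefinite cone. It equals $\alpha\Pi+\beta(I-\Pi)$ with $\beta>0$.*
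2. *Let $\mu$ be any panel whose agreed sensitive subspace $K=\bigcap_{S\in\operatorname{supp}\mu}\ker S$ is nonzero. Then $K$ is the top eigenspace of $\mathbb E[xx^\top\mid y=1]$. Hence FACE with $\dim K$ factors estimates $K$ consistently.*

In part 1 everyone uses the same metric up to scale, yet EXPLORE gives positive length to every direction that they all ignore. A mixture of strictness levels is better fitted with an intercept. EXPLORE has none, and it uses the sensitive directions as a substitute.

FACE keeps the sensitive subspace. Its output is a projector, however, so it cannot preserve general judgments about distances.

### 2.4 Related work

**Learning fair metrics.** Mukherjee et al. (2020) prove a root-$n$ rate for EXPLORE, with a slightly modified link, when there is one true metric. Ilvento (2019) and Olson et al. (2026) learn a single metric from other kinds of query. Jung et al. (2019) enforce constraints elicited from several people without forming a metric, and Shah (2026) adapts scores between elicited standards. In Canal et al. (2022), users have different ideal points but share the metric.

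**Aggregating heterogeneous preferences.** Unanimity is the Pareto principle of social choice. The closest work in spirit is Ge et al. (2024), who show that standard loss-minimizing rules for linear rewards violate it. Our lower bounds concern all learners. Gölz et al. (2025) and Aiyer and Shao (2026) study the limits of optimizing or ranking by *average* utility. Aouad et al. (2025) estimate the direction of the average utility at rate $n^{-1/3}$ when the heterogeneity is symmetric. We assume no symmetry. Lower bounds for an average do not imply ours, because panels with different averages may still share an acceptable metric.

**Techniques.** Fox et al. (2012) identify the moments of logit random coefficients from derivatives at the origin, and PACT is a quantitative form of that idea. Escanciano (2016) shows that distribution functions and quantiles in that model are irregularly identified. Designs for polynomial extrapolation go back to Hoel and Levine (1964). Proposition 2.1(2) follows the reasoning of principal Hessian directions (Li, 1992). Our lower bounds build on moment matching (Lepski et al., 1999; Cai and Low, 2011). The new step is to carry it out with the two panels confined to parallel hyperplanes.

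## 3 Theoretical properties of PACT

The average metric is exactly unanimous, so an error bound for $\bar S$ is also a unanimity guarantee.

**Theorem 3.1.** *For every panel and every design as in Section 2.2,*
$$\mathbb E\|\widehat\Sigma-\bar S\|_{op}\le3^{1-k}+\frac{3d^2}{\sqrt{n\lambda_k(\nu)}}.$$

The first term bounds the extrapolation bias. It depends on neither the dimension nor the design. The second term is the sampling error. The results below show that balancing the two gives the optimal rates. Put
$$L=\log(1/\varepsilon),\qquad a=\frac{d+2}4,\qquad B_k=\prod_{j=1}^k\Big(1+\frac aj\Big).$$

### 3.1 Learning from random pairs

**Theorem 3.2.** *For all $d\ge3$ and $\varepsilon\le\varepsilon_0$,*
$$c\,\varepsilon^{-2}B_{\lfloor cL\rfloor}^2\le N_{\rm rand}(d,\varepsilon)\le Cd^4\,\varepsilon^{-2}B_{\lceil L\rceil}^2 ,$$
*and PACT attains the upper bound. In particular:*

1. *if $d\ge L^2$, then $N_{\rm rand}(d,\varepsilon)=d^{\Theta(\log(1/\varepsilon))}$;*
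2. *if $d$ is fixed, then $N_{\rm rand}(d,\varepsilon)=\Theta\big(\varepsilon^{-2}\log^{(d+2)/2}(1/\varepsilon)\big)$.*

For identical annotators, $O(d^4/\varepsilon^2)$ labels suffice (Remark C.1). The superpolynomial cost is thus caused by disagreement, even though the learner is asked only about matters of agreement.

The overall scale of a metric can be absorbed into the Lipschitz constant, so one may wonder whether only the scale is hard to learn. The next theorem rules this out.

**Theorem 3.3.** *Let $d\ge3$ and $\varepsilon\le d^{-C}$. There are two pairs $x^+,x^-$, known to the learner, with the following property. Suppose that either all annotators have $x^{+\top}Sx^+\ge x^{-\top}Sx^-+\varepsilon$, or all have $x^{-\top}Sx^-\ge x^{+\top}Sx^++\varepsilon$. Any test that decides between these cases from random pairs, with success probability at least $2/3$ for every such panel, needs at least $cB^2_{\lfloor cL\rfloor}$ labels.*

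The two pairs can be taken to share an individual, so this is a single triplet comparison. At $\varepsilon=d^{-C}$ the bound is $d^{\Omega(\log d)}$. It also applies to learners whose output is not a Mahalanobis metric.

### 3.2 Learning from chosen pairs

**Theorem 3.4.** *For all $d\ge3$ and $\varepsilon\le\varepsilon_0$,*
$$c\,\varepsilon^{-2}L\le N_{\rm chosen}(d,\varepsilon)\le Cd^4\,\varepsilon^{-2}L .$$
*PACT attains the upper bound with $k=\lceil L\rceil$ and the non-adaptive design*
$$\nu\Big\{\frac m{2k+1}\Big\}\propto m^{-3/2},\qquad m=1,3,\dots,2k+1.\tag{1}$$

Hand-crafting short pairs therefore restores polynomial complexity, but even adaptive questioning cannot remove the logarithm. It follows that any estimator that approaches its population limit at rate $n^{-1/2}$, uniformly over panels, has a limit that violates unanimity for some panel. No change of loss, link or design can give EXPLORE both properties.

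The three lower bounds come from one construction. We start with a panel on a hyperplane and shift *every* annotator to a parallel hyperplane, which changes $p_\mu$ by a function $D$. We then imitate the shift by reweighting the annotators within the original hyperplane. For a polynomial $P$ of degree about $L$ with $P(0)=1$, the reweighting leaves a discrepancy of essentially $\varepsilon R|P(R^2)|$. The information in one label is then of order $\varepsilon^2\,\mathbb E[RP(R^2)^2]$, which is the quantity minimized in Step 1 of PACT.

## 4 Summary and discussion

Preserving what a panel agrees on takes quasi-polynomially many random pairs and polynomially many chosen pairs. The agreed sensitive subspace alone can be recovered by FACE, whereas EXPLORE may lose it.

Our bounds do not determine the constant in the exponent $\Theta(\log(1/\varepsilon))$ or the best power of $d$ for chosen pairs. They rely on anonymity: a learner that can keep questioning one annotator may simply learn that person's metric. We leave open the case of a few linked labels per annotator.

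## A Preliminaries

**The link.** The partial fraction expansion of $\tanh$ gives
$$F(z)=\sum_{m=1,3,\dots}\frac{4z}{z^2+\pi^2m^2}.\tag{2}$$
Hence, for $|z|<\pi$,
$$F(z)=\sum_{l\text{ odd}}F_lz^l,\qquad \pi^{-l}\le|F_l|\le\tfrac12 .$$
On $[0,1]$ we have $3/8\le F'\le1/2$.

**A rotation identity.** Let $x$ be bounded and rotation invariant, let $S=\operatorname{diag}(s_1,\dots,s_d)$, and let $h$ be $C^1$. By sign symmetry, $\mathbb E[h(x^\top Sx)xx^\top]$ is diagonal. Applying the rotation generator $x_j\partial_i-x_i\partial_j$ to $x_ix_jh(x^\top Sx)$ yields a function of mean zero, so
$$\mathbb E[(x_i^2-x_j^2)h(x^\top Sx)]=2(s_i-s_j)\,\mathbb E[x_i^2x_j^2h'(x^\top Sx)].\tag{3}$$
For $i\ne j$, the moment $\mathbb E[x_i^2x_j^2]$ is $1/(d(d+2))$ on the unit sphere and $1/((d+2)(d+4))$ on the unit ball.

**The extremal polynomial for random pairs.** For $x$ uniform on the ball,
$$\mathbb E[Rh(R^2)]=\frac d4\int_0^1u^{a-1}h(u)\,du .$$
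Consider the Jacobi polynomial
$$P_k(u)=\frac{u^{-a}}{k!\,B_k}\frac{d^k}{du^k}\big[u^{a+k}(1-u)^k\big]=\sum_{j=0}^k\binom kj(-u)^j\prod_{i=1}^k\Big(1+\frac j{a+i}\Big).$$
It has $P_k(0)=1$. Integration by parts shows that it is orthogonal to $u,\dots,u^k$ for the weight $u^{a-1}$. So it is the minimizer in Step 1 of PACT, and it has $k$ zeros in $(0,1)$. Integrating by parts again,
$$\int_0^1u^{a-1}P_k^2=\int_0^1u^{a-1}P_k=\frac1{B_k}\int_0^1u^{a-1}(1-u)^k\,du=\frac1{aB_k^2}.$$
The product in the formula for $P_k$ is at most $\binom{k+j}k\le2^{k+j}$. Therefore
$$\lambda_k=\mathbb E[RP_k(R^2)^2]=\frac d{d+2}B_k^{-2},\qquad P_k(-1)\le6^k.\tag{4}$$

## B Proof of Proposition 2.1

**Part 1.** With $q=x^\top\Sigma x$, the population log-likelihood is
$$\ell(\Sigma)=\mathbb E\big[p_\mu\log F(q)+(1-p_\mu)\log(1-F(q))\big].$$
It is upper semicontinuous by Fatou's lemma. It equals $-\infty$ at $0$, is finite elsewhere on the cone, and tends to $-\infty$ at infinity. It is strictly concave because $\log F$ is concave and $\log(1-F)$ is strictly concave. So there is a unique maximizer. By invariance under the orthogonal maps commuting with $\Pi$, it has the form $\alpha\Pi+\beta(I-\Pi)$.

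Suppose that $\beta=0$, so that $\alpha>0$. Put $z=\|\Pi x\|^2$ and $\bar F(z)=\mathbb E_sF(sz)$. The derivative of the integrand in $q$, at $q=\alpha z$, is
$$\psi(z)=\frac{\bar F(z)-F(\alpha z)}{1-e^{-\alpha z}}.$$
The derivative is uniformly bounded for $q\ge\alpha z/2$, so we may differentiate under the expectation. Optimality in $\alpha$ and $\beta$ gives
$$\mathbb E[\psi z]=0,\qquad\mathbb E[\psi\,(R-z)]\le0.$$
Since $\mathbb E[R-z\mid z]$ is a positive constant times $1-z$, these imply $\mathbb E\psi\le0$.

We now show that $\mathbb E\psi>0$. We have $wF'(w)=\phi(F(w))$, where $\phi(y)=(1-y^2)\operatorname{artanh}y$. The function $\phi$ is strictly concave on $[0,1)$, since $\phi'(y)=1-2y\operatorname{artanh}y$. Let $h=F^{-1}\circ\bar F$. For $z>0$, Jensen's inequality gives
$$zh'(z)F'(h(z))=\mathbb E_s\phi(F(sz))<\phi(\bar F(z))=h(z)F'(h(z)).$$
Thus $h(z)/z$ is strictly decreasing. The sign of $\psi(z)$ is that of $h(z)/z-\alpha$. As $\mathbb E[\psi z]=0$, it must change from positive to negative at some $z_0\in(0,1)$. Then
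$$z_0\,\mathbb E\psi=\mathbb E[\psi\,(z_0-z)]>0,$$
a contradiction.

**Part 2.** Fix $S\in\operatorname{supp}\mu$. Apply (3) with $h=F$ in an eigenbasis of $S$, choosing $j$ with $s_j=0$. This gives $\mathbb E[F(x^\top Sx)xx^\top]=m_SI+D_S$, where $m_S$ is a scalar and
$$\tfrac34S\preceq(d+2)(d+4)D_S\preceq S.$$
Averaging over $S$ shows that $\mathbb E[yxx^\top]=mI-D$ for a scalar $m$ and a matrix $D\succeq0$ with $\ker D=\ker\bar S=K$. ∎

## C Proofs of the upper bounds

### C.1 Proof of Theorem 3.1

Write $u=R^2$ and $\lambda=\lambda_k(\nu)$. Minimality of $P$ gives
$$\mathbb E[Ru\,P(u)h(u)]=0\quad\text{for all polynomials $h$ of degree less than }k.\tag{5}$$
Hence $\mathbb E[RP]=\mathbb E[RP^2]=\lambda$. Also, $P$ is an orthogonal polynomial of degree $k$, so $P(u)=\prod_{j=1}^k(1-u/u_j)$ with $u_j\in(0,1)$.

*Bias along a ray.* Define $\eta(s)=s-\frac2\lambda\mathbb E[P(u)F(sR)]$. By (2),
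$$\eta(s)=s\sum_{m\text{ odd}}\frac8{\pi^2m^2}\cdot\frac1\lambda\,\mathbb E\Big[RP(u)\frac{\zeta_mu}{1+\zeta_mu}\Big],\qquad\zeta_m=\frac{s^2}{\pi^2m^2},$$
where the weights $8/(\pi^2m^2)$ sum to one.

Let $s$ be complex with $0<|s|\le3/2$, and let $\zeta=\zeta_m$. Then $|\zeta|\le1/4$, so $|P(-1/\zeta)|\ge3^k$. Apply (5) to the polynomial
$$h(u)=\frac{1-P(u)/P(-1/\zeta)}{1+\zeta u}.$$
This gives
$$\Big|\mathbb E\Big[RP\frac{\zeta u}{1+\zeta u}\Big]\Big|=\frac1{|P(-1/\zeta)|}\Big|\mathbb E\Big[RP^2\frac{\zeta u}{1+\zeta u}\Big]\Big|\le3^{-k-1}\lambda.$$
So $|\eta|\le3^{-k}/2$ on the disc $|s|\le3/2$. By Cauchy's estimate, $|\eta'|\le3^{-k}$ on $[0,1]$.

*Bias of the matrix.* The fourth moments of the sphere give $\mathbb E[\Psi(\theta)\,\theta^\top S\theta]=S$. Therefore
$$\bar S-\mathbb E\widetilde\Sigma=\int\mathbb E[\Psi(\theta)\eta(\theta^\top S\theta)]\,d\mu(S).$$
In an eigenbasis of $S$ the integrand is diagonal, and
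$$\Psi_{ii}=1+\frac{d+2}2\sum_j(\theta_i^2-\theta_j^2).$$
By (3), each diagonal entry is at most $\sup_{[0,1]}|\eta|+\sup_{[0,1]}|\eta'|$ in absolute value. Thus $\|\mathbb E\widetilde\Sigma-\bar S\|_{op}\le\frac32\,3^{-k}$.

*Variance.* We have $\|\Psi\|_F^2=d^3(d+3)/4\le d^4$ and $p_\mu\le R/2$. Hence
$$\mathbb E\|\widetilde\Sigma-\mathbb E\widetilde\Sigma\|_F^2\le\frac{2d^4}{n\lambda}.$$

Finally, clipping moves $\widetilde\Sigma$ by its operator-norm distance to $\mathcal S$. Since $\bar S\in\mathcal S$, it at most doubles the error. ∎

### C.2 Upper bounds in Theorems 3.2 and 3.4

Take $k=\lceil L\rceil$. For $\varepsilon\le\varepsilon_0$ we have $3^{1-k}\le\varepsilon/6$. By Theorem 3.1 and Markov's inequality, $n\ge324\,d^4/(\varepsilon^2\lambda_k)$ labels suffice. For random pairs, (4) completes the proof.

For the design (1), let $R_m=m/(2k+1)$. Lagrange interpolation at the nodes $R_m^2$ gives
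$$1=P(0)=\sum_m\ell_mP(R_m^2),\qquad\ell_m=\prod_{m'\ne m}\Big(1-\frac{m^2}{m'^2}\Big)^{-1},$$
where the indices are odd and at most $2k+1$. Extending the product to all odd $m'\neq m$ increases its absolute value. The product formula for $\cos(\pi z/2)$ then gives $|\ell_m|\le4/(\pi m)$. Put $Z=\sum_mm^{-3/2}\le2$. By Cauchy–Schwarz,
$$1\le\lambda_k\sum_m\frac{\ell_m^2}{R_m\,\nu\{R_m\}}\le\frac{16}{\pi^2}(2k+1)Z^2\lambda_k.$$
So $\lambda_k\ge c/k$, as required. ∎

**Remark C.1 (identical annotators).** For random pairs, let $M(S)=\mathbb E[F(x^\top Sx)xx^\top]$. For $S,S'\in\mathcal S$,
$$\langle M(S)-M(S'),S-S'\rangle\ge\tfrac38\,\mathbb E\big(x^\top(S-S')x\big)^2\ge cd^{-2}\|S-S'\|_F^2.$$
If $\mu$ is the point mass at $S$, then $\frac1n\sum_i(1-y_i)x_ix_i^\top$ estimates $M(S)$ with mean squared Frobenius error at most $1/n$. Choosing the nearest point of $M(\mathcal S)$ therefore estimates $S$ within $\varepsilon$ from $O(d^4/\varepsilon^2)$ labels.

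## D Proofs of the lower bounds

### D.1 Two families of annotators

Let $\Pi$ be the projector onto the first three coordinates, and put $t=\|\Pi x\|^2$. Each family consists of symmetric matrices $T$ that depend on a parameter $\vartheta$ in a unit cube $\Omega$, a shift $\delta\in[0,1]$, and an independent random unit vector $v$. Each also comes with a radial variable $r$.

**Family I.** Let $\vartheta=(\tau,b)\in[0,1]\times[1,2]$, let $v$ be uniform on the unit sphere of $\operatorname{ran}\Pi$, and let $r=R$. Set
$$T=(2+\delta)\Pi+\tau(3vv^\top-\Pi)+b(I-\Pi).$$
Whatever $\vartheta$ and $v$ are, $\operatorname{tr}(\Pi T)/3=2+\delta$. For fixed $x$, the variable $x^\top Tx$ has the law of
$$t(2+\delta+\tau\xi)+b(r-t),\qquad \xi=3U^2-1,\quad U\text{ uniform on }[0,1].$$

**Family II.** Let $\vartheta=(b_0,b_1,b_2,\gamma_1,\gamma_2)\in[4,5]^3\times[0,1]^2$. Let $v$ be uniform on the unit sphere of $\operatorname{span}(e_3,\dots,e_d)$, and let $r=R-x_1^2-x_2^2$. Define $T$ by
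$$x^\top Tx=b_0r+b_1x_1^2+b_2x_2^2+2(\gamma_1x_1+\gamma_2x_2)\langle v,x\rangle+2\delta x_1x_2.$$
Here $\langle v,x\rangle$ has the law of $\sqrt r\,v_3$, where $v_3$ is symmetric and $\mathbb Ev_3^2=1/(d-2)$.

In both families $I\preceq T\preceq8I$.

Call a polynomial $P$ of degree $k\ge1$ *admissible* if $P(u)=\prod_{j=1}^k(1-u/u_j)$ with $u_j\in(0,1]$ and $P(-1)\le6^k$.

**Proposition D.1.** *There are absolute constants $0<\rho\le1/8$ and $A\ge4$ with the following property. Let $P$ be admissible of degree $k$, and let $0<\delta\le A^{-k}$. For Family II assume also that $2^k\ge d$. Then there are a panel $\mu_0$ of matrices $\rho T$ with shift $0$, and a panel $\mu_1$ of matrices $\rho T$ with shift $\delta$, such that*
$$|p_{\mu_1}(x)-p_{\mu_0}(x)|\le3\delta R\,\big(|P(r^2)|+(t/2)^k\big)\qquad\text{for all }\|x\|\le1.$$

We prove this with formal power series. For Family I the variables are $t$ and $r$, each of degree one. For Family II they are $x_1$ and $x_2$, of degree $1/2$, and $r$, of degree one. We use the submultiplicative norm
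$$\Big\|\sum_{\mathfrak m}f_{\mathfrak m}\mathfrak m\Big\|=\sum_{\mathfrak m}|f_{\mathfrak m}|\,2^{\deg\mathfrak m}.$$

Let $\mathcal O$ be the space of series of finite norm in which every monomial has odd integer degree. Put $u=r^2$. Each monomial of $\mathcal O$ is uniquely of the form
$$\mathfrak n\,r^hu^j,\qquad h\in\{0,1\},\quad\mathfrak n\text{ free of }r.$$
On the unit ball, $|\mathfrak n|\le t^{\deg\mathfrak n}$ and $0\le t,r\le R\le1$. In particular, $|f(x)|\le R\|f\|$ for $f\in\mathcal O$.

The formulas for the two families express $q_l(\vartheta,\delta)=\mathbb E_v(x^\top Tx)^l$ as a homogeneous polynomial of degree $l$ in these variables. They also give
$$\|q_l(\vartheta,\delta)\|\le C^l,\qquad\|q_l(\vartheta,\delta)-q_l(\vartheta,0)\|\le\delta C^l.\tag{6}$$

### D.2 Reweighting within a hyperplane

The next lemma shows that reweighting the unshifted annotators can produce any monomial divisible by $u$.

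**Lemma D.2.** *Let $\mathfrak m$ be a monomial in $u\mathcal O$ of degree $l\le8k$. For Family II assume that $2^k\ge d$. There is a function $g$ on $\Omega$ with $\int g=0$ and $\|g\|_\infty\le C^k$ such that*
$$\int_\Omega g(\vartheta)\,q_{l'}(\vartheta,0)\,d\vartheta=\mathfrak m\,\mathbf 1\{l'=l\}\qquad\text{for all odd }l'\le8k.$$

*Proof.* It suffices to find a linear functional $\Lambda$ on polynomials in $\vartheta$ of degree at most $8k$ with
$$\Lambda(1)=0,\qquad|\Lambda(\vartheta^\alpha)|\le C^k,\qquad\Lambda(q_{l'})=\mathfrak m\,\mathbf 1\{l'=l\}\quad(l'\le 8k\text{ odd}).$$
Indeed, let $J_\alpha$, $|\alpha|\le8k$, be the orthonormal product Legendre polynomials of $\Omega$. Their number, sup norms and absolute coefficient sums are at most $C^k$. So $g=\sum_\alpha\Lambda(J_\alpha)J_\alpha$ represents $\Lambda$ and has the required size.

*Family I.* Let $I_i=\mathbb E\xi^i$. Integration by parts gives
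$$(2i+1)I_i=2^i-2iI_{i-1},\qquad I_0=1,\quad I_1=0.$$
If $i\ge1$ and $I_{i-1}\ge0$, then $I_i\le2^i/(2i+1)$, and hence
$$I_{i+1}\ge\frac{2^i}{2i+3}\cdot\frac{2i}{2i+1}\ge\frac4{15}.$$
By induction, $I_i\ge4/15$ for all $i\ge2$.

Put $\beta_i(\tau)=\mathbb E(2+\tau\xi)^i$, so that $\beta_0=1$ and $\beta_1=2$. We have
$$I_i\tau^i=\sum_{h=0}^i\binom ih(-2)^{i-h}\beta_h(\tau).$$
Thus $1,\tau,\beta_2,\beta_3,\dots$ is a basis in which $\tau^i$ has coordinates of size at most $C^i$. Multiplying by the powers $b^j$ gives a basis of the polynomials in $\vartheta$. With $w=r-t$,
$$q_{l'}(\vartheta,0)=\sum_{i+j=l'}\binom{l'}i\,\beta_i(\tau)b^j\;t^iw^j.$$

As $(i,j)$ ranges over pairs with $i+j$ odd, the functions $\beta_ib^j$ are multiples of *distinct* basis elements. The only possible collision is between $(0,j)$ and $(1,j)$, and parity excludes it. This is where we use that the EXPLORE link $F$ is odd. Moreover, the constant basis element occurs only for $(i,j)=(1,0)$.

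Hence, for odd $i+j\ge3$, a multiple of one coordinate functional has the required properties with $t^iw^j$ in place of $\mathfrak m$. Since $l\ge3$, expanding $r=t+w$ writes $\mathfrak m$ as a combination of such terms, with coefficients summing to at most $2^l$.

*Family II.* Here $q_{l'}(\vartheta,0)$ is homogeneous of degree $l'$ in $\vartheta$. For the appropriate $l'$:

- the coefficient of $b_0^jb_1^ib_2^{i'}$ is a positive integer times $x_1^{2i}x_2^{2i'}r^j$;
- the coefficient of $\gamma_1\gamma_2b_0^{j-1}b_1^ib_2^{i'}$ is a positive integer times $x_1^{2i+1}x_2^{2i'+1}r^j/(d-2)$.

Every monomial of $u\mathcal O$ has one of these two forms. Let $\Lambda$ extract the corresponding coefficient and rescale it. The scaling factor is at most $d\le2^k$. ∎

### D.3 Proof of Proposition D.1

**Step 1: reduction modulo $P$.** Put $u_0=0$ and $\omega(u)=\prod_{i=0}^k(u-u_i)$. Then $|\omega|\le|P|$ on $[0,1]$. Define a linear map on $\mathcal O$ by
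$$\mathcal Q(\mathfrak nr^hu^j)=\begin{cases}\mathfrak nr^h\,(u^j\bmod\omega)&\text{if }\deg\mathfrak n\le k,\\0&\text{otherwise.}\end{cases}$$

A divided difference of order $i$ of $u^j$, at nodes in $[0,1]$, lies in $[0,\binom ji]$. Also $\|u-u_i\|\le5$. Newton's interpolation formula therefore gives
$$\|u^j\bmod\omega\|\le5^k2^j,\qquad|u^j-(u^j\bmod\omega)|\le2^j|P(u)|\quad\text{on }[0,1].$$
On the unit ball $|\mathfrak nr^h|\le R$, since this monomial has odd degree. A monomial with $\deg\mathfrak n>k$ has total degree at least $k+1$. It is therefore bounded by $Rt^k$, and its norm is at least $2^k$. Summing over monomials, we get $\|\mathcal Q\|\le5^k$ and
$$|(f-\mathcal Qf)(x)|\le\|f\|\,R\,\big(|P(u)|+(t/2)^k\big)\qquad(f\in\mathcal O).\tag{7}$$

Let $\mathcal V$ be the span of the monomials $\mathfrak nr^hu^j\in\mathcal O$ with $\deg\mathfrak n\le k$ and $1\le j\le k$. These have degree at most $4k$. Since $\omega(0)=0$, the map $\mathcal Q$ sends $u\mathcal O$ into $\mathcal V$. It also sends every monomial of degree above $8k$ into $\mathcal V$, because such a monomial either is divisible by $u$ or has $\deg\mathfrak n>k$.

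**Step 2: an approximate inverse.** Adding $g$ to the density of $\vartheta$ changes the response probability of the unshifted panel by
$$\Phi g=\sum_{l\text{ odd}}F_l\rho^l\int_\Omega g(\vartheta)\,q_l(\vartheta,0)\,d\vartheta .$$
For small $\rho$ this series lies in $\mathcal O$, by (6).

For a monomial $\mathfrak m\in\mathcal V$ of degree $l$, let $\mathcal G\mathfrak m$ be the function from Lemma D.2 divided by $F_l\rho^l$. Extend $\mathcal G$ linearly. For $f\in\mathcal V$,
$$\int\mathcal Gf=0,\qquad\|\mathcal Gf\|_\infty\le C^k\rho^{-4k}\|f\|,\qquad\Phi\mathcal Gf=f+\mathcal Ef,\tag{8}$$
where $\mathcal Ef$ contains only monomials of degree above $8k$. By (6), for small $\rho$,
$$\|\mathcal Ef\|\le C^k\rho^{-4k}\sum_{l>8k}(C\rho)^l\,\|f\|\le(C'\rho^4)^k\|f\|,$$
where $C'$ is absolute and does not depend on $\rho$.

Shifting the panel with uniform $\vartheta$ changes its response probability by
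$$D=\sum_{l\text{ odd}}F_l\rho^l\int_\Omega\big(q_l(\vartheta,\delta)-q_l(\vartheta,0)\big)\,d\vartheta .$$
We now fix $\rho$ so small that $\|\mathcal E\|\le100^{-k}$ and $\|D\|\le\delta$. This choice is independent of $d$, $k$, $P$ and $\delta$.

**Step 3: imitating the shift.** By Step 1, $\mathcal{QE}$ maps $\mathcal V$ to itself with norm at most $1/2$. So $I+\mathcal{QE}$ has an inverse on $\mathcal V$ of norm at most $2$.

Let $D_0$ consist of the terms of $D$ with $j=0$ and $\deg\mathfrak n\le k$. Both $\mathcal QD-D_0$ and $D_0(1-P(u))$ lie in $\mathcal V$. We can therefore solve
$$f+\mathcal{QE}f=\mathcal QD-D_0P(u),\qquad f\in\mathcal V.\tag{9}$$
The coefficients of $P$ alternate in sign, so $\|P(u)\|\le4^kP(-1)\le24^k$. It follows that $\|f\|\le4\cdot24^k\delta$ and $\|\mathcal Ef\|\le\delta$.

By (8), for a large enough absolute constant $A$, the assumption $\delta\le A^{-k}$ gives $\|\mathcal Gf\|_\infty\le1$. Then $1+\mathcal Gf$ is a probability density on $\Omega$. Let $\mu_0$ be the law of $\rho T$ with this density and shift $0$. Let $\mu_1$ be its law with the uniform density and shift $\delta$. By (8) and (9),
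$$p_{\mu_1}-p_{\mu_0}=D-f-\mathcal Ef=D_0P(u)+(I-\mathcal Q)(D-\mathcal Ef).$$
The first term is at most $\delta R|P(u)|$ in absolute value. To the second we apply (7), using $\|D-\mathcal Ef\|\le2\delta$. ∎

### D.4 Lower bounds in Theorems 3.2–3.4

Put $\delta=3\varepsilon/\rho$ and $k=\lfloor\log(1/\delta)/\log A\rfloor$. For $\varepsilon\le\varepsilon_0$ we have $\max(1,cL)\le k\le L$.

Both panels in Proposition D.1 satisfy $3\rho R/8\le p_\mu\le1/2$. The Kullback–Leibler divergence between Bernoulli laws with means $p'$ and $p$ is at most $(p'-p)^2/(p(1-p))$. So the divergence between the two laws of a label at $x$ satisfies
$$\mathrm{KL}(x)\le C\delta^2\big(RP(r^2)^2+(t/2)^{2k}\big).\tag{10}$$
A test that identifies the panel with probability at least $2/3$ forces total variation at least $1/3$. By Pinsker's inequality and the chain rule, it needs
$$\sum_{i=1}^n\mathbb E\,\mathrm{KL}(x_i)\ge2/9.\tag{11}$$
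This holds for adaptively chosen $x_i$ as well.

In Family I, $\operatorname{tr}(\Pi S)/3$ equals $2\rho$ throughout $\mu_0$ and $2\rho+3\varepsilon$ throughout $\mu_1$. No matrix is $\varepsilon$-unanimous for both panels. Hence every successful learner yields such a test.

**Theorem 3.4.** Use Family I, and define $P$ by
$$P(\sin^2z)=\frac{\sin((2k+1)z)}{(2k+1)\sin z}.$$
This polynomial has degree $k$, value $1$ at $0$, and $k$ zeros in $(0,1)$. Moreover,
$$P(-1)\le\frac{(1+\sqrt2)^{2k+1}}{2(2k+1)}\le6^k,$$
so it is admissible. On $[0,1]$ we have $|P(R^2)|\le1$ and $R|P(R^2)|\le1/(2k+1)$. Thus (10) is at most $C\delta^2/k$ for every $x$, and (11) gives $n\ge c\varepsilon^{-2}L$. ∎

**Theorem 3.2.** Use Family I with $P=P_k$, which is admissible by (4). For $x$ uniform on the ball, $t\sim\mathrm{Beta}(3/2,\,2a-3/2)$. Hence
$$\mathbb E\,t^{2k}\le\prod_{j=0}^{2k-1}\frac{j+2}{j+2a}\le\prod_{i=1}^k\Big(\frac{2i+1}{2i-1+2a}\Big)^2\le\prod_{i=1}^k\Big(\frac{2i}{i+a}\Big)^2=4^kB_k^{-2},\tag{12}$$
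where the last inequality uses $i+a\ge2$. By (4), (10) and (12), $\mathbb E\,\mathrm{KL}(x)\le C\delta^2B_k^{-2}$. So (11) gives $n\ge c\varepsilon^{-2}B_k^2$.

Consequence 1 of the theorem follows from $(1+a/k)^k\le B_k\le d^k$. Consequence 2 follows from $B_k\sim k^a/\Gamma(a+1)$ as $k\to\infty$. ∎

**Theorem 3.3.** Use Family II. The assumption $\varepsilon\le d^{-C}$, with $C$ large, ensures that $\varepsilon\le\varepsilon_0$ and $2^k\ge d$. Take
$$x^+=\tfrac12(e_1+e_2),\qquad x^-=\tfrac12\sqrt{1+\delta/5}\,(e_1-e_2).$$
Since $8\le b_1+b_2\le10$, the difference $x^{+\top}Sx^+-x^{-\top}Sx^-$ is at most $-2\rho\delta/5\le-\varepsilon$ throughout $\mu_0$. It is at least $\rho\delta/2\ge\varepsilon$ throughout $\mu_1$.

Take the admissible polynomial $P(u)=(1-u)^k$, so that $|P(r^2)|\le2^k(1-r)^k$. Here $1-r\sim\mathrm{Beta}(2,\,2a-2)$, and its moment of order $2k$ is the first product in (12). Thus
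$$\mathbb E\,\mathrm{KL}(x)\le C\delta^216^kB_k^{-2}\le CB_k^{-2},$$
because $\delta\le4^{-k}$. Now (11) gives $n\ge cB_k^2$. ∎

**Remark D.3 (other random designs).** Inequality (10) holds pointwise, so the lower bound is not special to the uniform ball. For example, let $x$ be the difference of two independent individuals, each uniform on the sphere of radius $1/2$. Then the direction of $x$ is uniform, and $1-2R$ is distributed as one coordinate of a uniform unit vector. Use Family I with the admissible polynomial $P(u)=(1-4u)^k$. Both terms in parentheses in (10) then have expectation at most $(Ck/d)^k$. So $d^{\Omega(L)}$ labels are again necessary when $d\ge L^2$.
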